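# A Short Proof of the Total Stability of SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köhler and Christmann showed that a support vector machine (SVM) with a convex and Lipschitz continuous loss changes little when the probability measure, the regularization parameter and the kernel are perturbed together. We give a short, self-contained proof of their theorem. The Hahn–Banach theorem carries one SVM into the Hilbert space of the other, where a single quadratic inequality handles all three perturbations. No representer theorem, Bochner integral or auxiliary kernel is needed. The argument also lowers three of the four constants and removes the topological and separability assumptions. The corresponding results for $L_p$-norms and for localized SVMs follow quickly.

## 1 Introduction

Let $\mathcal X$ be a measurable space, let $\mathcal Y\subseteq\mathbb R$ be closed, and let $\mathrm P$ be a probability measure on $\mathcal X\times\mathcal Y$ with marginal $\mathrm P^X$ on $\mathcal X$. Predictions of an output $y$ from an input $x$ are assessed by a measurable *loss function* $L:\mathcal X\times\mathcal Y\times\mathbb R\to[0,\infty)$. Throughout, each $L(x,y,\cdot)$ is convex and Lipschitz continuous, with a constant $|L|_1$ that does not depend on $(x,y)$.

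Write $\mathcal F$ for the vector space of bounded measurable functions $\mathcal X\to\mathbb R$. As in Christmann et al. (2009), we define the *risk* through the shifted loss:
$$\mathcal R_{\mathrm P}(f):=\int \big(L(x,y,f(x))-L(x,y,0)\big)\,d\mathrm P(x,y),\qquad f\in\mathcal F .$$
It is finite and convex on $\mathcal F$ without any moment condition, and
$$|\mathcal R_{\mathrm P}(f)-\mathcal R_{\mathrm P}(g)|\le |L|_1\,\|f-g\|_{L_1(\mathrm P^X)} .\tag{1}$$

Let $k:\mathcal X\times\mathcal X\to\mathbb R$ be a measurable kernel that is *bounded*, meaning $\kappa(k):=\sup_x\sqrt{k(x,x)}<\infty$. Every $g$ in its *reproducing kernel Hilbert space* (RKHS) $H$ satisfies
$$g(x)=\langle g,k(\cdot,x)\rangle_H\qquad\text{and hence}\qquad\|g\|_\infty\le\kappa(k)\,\|g\|_H .\tag{2}$$
The functions $k(\cdot,x)$ span a dense subspace of $H$, so (2) gives $H\subseteq\mathcal F$. For $\lambda>0$, the *SVM* is
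$$f_{\mathrm P,\lambda,k}:=\operatorname*{arg\,min}_{f\in H}\ \mathcal R_{\mathrm P}(f)+\lambda\|f\|_H^2 .$$
The objective is strictly convex, and it is continuous and coercive by (1) and (2). The minimizer therefore exists and is unique. See Steinwart and Christmann (2008) for background.

The dependence of SVMs on the data is a classical subject (e.g. Bousquet and Elisseeff, 2002). For empirical measures, their dependence on the kernel was studied by Rubinstein et al. (2009), Cortes et al. (2010) and Sutherland and Schneider (2015). Christmann et al. (2018) let the whole triple $(\mathrm P,\lambda,k)$ vary and called the resulting property *total stability*. Their supremum norm bound needs a smooth loss and sufficiently large regularization parameters.

Köhler and Christmann (2021, Theorem 2.1) removed both restrictions. For a complete separable metric space $\mathcal X$ and separable RKHSs, they proved
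$$\|f_{\mathrm P_1,\lambda_1,k_1}-f_{\mathrm P_2,\lambda_2,k_2}\|_\infty\le\frac{|L|_1}{\tau}\Big(\kappa^2\|\mathrm P_1-\mathrm P_2\|_{tv}+\frac{\kappa^2}{\tau}|\lambda_1-\lambda_2|+\frac12\|k_1-k_2\|_\infty+\kappa\sqrt{\|k_1-k_2\|_\infty}\Big).\tag{3}$$
Here $\kappa:=\max\{\kappa(k_1),\kappa(k_2)\}$, $\tau:=\min\{\lambda_1,\lambda_2\}$, $\|\nu\|_{tv}:=|\nu|(\mathcal X\times\mathcal Y)$, and $\|\cdot\|_\infty$ is the ordinary supremum norm. See also the journal version (Köhler and Christmann, 2022) and the thesis of Köhler (2025). Our theorem numbers and comparisons refer to the 2021 text only.

Their proof of (3) starts from the general representer theorem of Christmann et al. (2009), which writes an SVM as a Bochner integral involving measurable subgradients of the loss. It then changes $\mathrm P$, $\lambda$ and $k$ one at a time, with a different argument for each. The change of kernel requires two further lemmas, the RKHS of $(k_1+k_2)/2$, and an additional SVM in that space.

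The purpose of this note is to prove (3) without these tools. Apart from the definition of an SVM, we use only the Hahn–Banach theorem and the Riesz representation theorem for Hilbert spaces. Section 2 states the result and explains the argument, and Section 3 treats localized SVMs. The complete proof of (3) consists of Lemma A.1 and the first proof in Appendix B.1.

## 2 Total stability of SVMs

The following theorem contains (3). Its assumptions are weaker, and each term of its bound is at most the corresponding term of (3).

**Theorem 2.1.** *Let $\mathcal X$ be a measurable space, let $\mathrm P_1,\mathrm P_2$ be probability measures on $\mathcal X\times\mathcal Y$, let $\lambda_1,\lambda_2>0$, and let $k_1,k_2$ be bounded measurable kernels on $\mathcal X$. Let $L$ be convex and Lipschitz continuous. With $\kappa$ and $\tau$ as above and $\Delta:=\|k_1-k_2\|_\infty$,*
$$\|f_{\mathrm P_1,\lambda_1,k_1}-f_{\mathrm P_2,\lambda_2,k_2}\|_\infty\le\frac{|L|_1}{2\tau}\Big(\kappa^2\|\mathrm P_1-\mathrm P_2\|_{tv}+\frac{\kappa^2}{\tau}|\lambda_1-\lambda_2|+\Delta+\kappa\sqrt{2\Delta}\Big).\tag{4}$$

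The difficulty is that the two SVMs $f_1,f_2$ lie in different RKHSs $H_1,H_2$. The optimality of $f_2$ says that a certain linear functional on $H_2$ is dominated by the increments of the risk. We extend this functional to $\mathcal F$ and represent its restriction to $H_1$ by a function $v\in H_1$. Then $v$ is pointwise close to $f_2$, and it satisfies in $H_1$ almost the same optimality condition as $f_2$ does in $H_2$. Adding this condition to that of $f_1$ bounds $\|f_1-v\|_{H_1}$.

These ingredients have precedents. Adding two optimality conditions is the standard stability argument for a fixed kernel (cf. Bousquet and Elisseeff, 2002). Passing from $f_2$ to $v$ is an abstract form of exchanging the kernel in a kernel expansion while keeping the coefficients. That device appears in Rubinstein et al. (2009) and, with the averaged kernel, in Köhler and Christmann (2021). Dominated extension is the usual route to the subdifferential chain rule, which underlies general representer theorems (cf. De Vito et al., 2004).

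The simplification comes from two observations. The extended functional never has to be identified with an integral of subgradients, and the single function $v$ serves for all three perturbations.

The proof gives a pointwise estimate. It therefore also yields Theorem 2.3 of Köhler and Christmann (2021), with the same improvements.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, let $p\in[1,\infty)$ and $i\in\{1,2\}$. Then (4) holds with the $L_p(\mathrm P_i^X)$-norm on the left and with $\Delta:=\|k_1-k_2\|_{L_p(\mathrm P_i^X\otimes\mathrm P_i^X)}$.*

**Remark 2.3.** The square root in (4) cannot be replaced by a higher power of $\Delta$. Let $\mathcal X=\{0,1\}$, $\mathcal Y=\mathbb R$, $L(x,y,t)=|y-t|$, $\lambda=1/2$ and $0<\varepsilon\le1/2$. Let $\mathrm P$ be the point mass at $(0,\varepsilon^2)$, and let $k_i$ have the Gram matrix
$$\begin{pmatrix} i\varepsilon^2&\varepsilon\\ \varepsilon&1\end{pmatrix},\qquad i=1,2 .$$
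Then $\kappa=1$ and $\Delta=\varepsilon^2$. By orthogonal projection, $f_{\mathrm P,\lambda,k_i}=\alpha k_i(\cdot,0)$, where $\alpha$ minimizes $|1-i\alpha|+i\alpha^2/2$. Thus $\alpha=1/i$, and at $x=1$ the two SVMs differ by $\varepsilon/2=\sqrt\Delta/2$.

## 3 Total stability of localized SVMs

A localized SVM combines SVMs trained on separate regions of $\mathcal X$. For a measurable region $U$ with $\mathrm P_i^X(U)>0$, let $\mathrm P_{i,U}$ denote $\mathrm P_i$ conditioned on $U\times\mathcal Y$. Since $U$ is itself a measurable space, Section 2 applies to it directly. All kernels below are bounded and measurable, and all regularization parameters are positive.

### 3.1 A common regionalization

Let $U_1,\dots,U_B$ be measurable sets that cover $\mathcal X$ and have positive measure under $\mathrm P_1^X$ and $\mathrm P_2^X$. Let $w_1,\dots,w_B:\mathcal X\to[0,1]$ be measurable weights with sum one, where $w_b$ vanishes outside $U_b$. Let $f_{i,b}$ be the SVM on $U_b$ for a triple $(\mathrm P_{i,U_b},\lambda_{i,b},k_{i,b})$, extended by zero. The localized SVMs are $F_i:=\sum_b w_bf_{i,b}$, $i=1,2$.

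**Theorem 3.1.** *Let $p\in[1,\infty)$ and $i\in\{1,2\}$. Let $S_b$ and $S_b'$ be the bounds that Theorems 2.1 and 2.2, respectively, give for the two triples on $U_b$. Then*
$$\|F_1-F_2\|_\infty\le\max_b S_b\qquad\text{and}\qquad\|F_1-F_2\|_{L_p(\mathrm P_i^X)}\le\sum_{b=1}^B\mathrm P_i^X(U_b)^{1/p}\,S_b' .$$

This contains Theorems 3.1 and 3.2 of Köhler and Christmann (2021).

### 3.2 Two different regionalizations

Now take two finite measurable partitions of $\mathcal X$, in which every region carries its own regularization parameter and kernel. On each region $U$ of the $i$-th partition, let $F_i$ be the corresponding SVM for $\mathrm P_{i,U}$.

Let $C_1,\dots,C_B$ be the nonempty intersections of a region of the first partition with a region of the second. We assume that they have positive measure under $\mathrm P_1^X$ and $\mathrm P_2^X$. Let $U_{i,b}$ be the region of the $i$-th partition that contains $C_b$, and let $\lambda_{i,b}$ and $k_{i,b}$ be its parameter and kernel. Put
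$$\kappa_b:=\max_i\kappa(k_{i,b}),\qquad\tau_b:=\min_i\lambda_{i,b},\qquad q_{i,b}:=\frac{\mathrm P_1^X(C_b)}{\mathrm P_1^X(U_{i,b})} .$$

**Theorem 3.2.** *Let $p\in[1,\infty)$, and let $\Delta_b$ be the $L_p(\mathrm P_{1,C_b}^X\otimes\mathrm P_{1,C_b}^X)$-norm of $k_{1,b}-k_{2,b}$ on $C_b\times C_b$. Then*
$$\|F_1-F_2\|_{L_p(\mathrm P_1^X)}\le|L|_1\Big(\sum_{b=1}^B\mathrm P_1^X(C_b)\,E_b^p\Big)^{1/p},$$
*where*
$$\begin{aligned}E_b:={}&\frac{\kappa(k_{2,b})^2}{2\lambda_{2,b}}\|\mathrm P_{1,U_{2,b}}-\mathrm P_{2,U_{2,b}}\|_{tv}+\frac1{2\tau_b}\Big(\frac{\kappa_b^2}{\tau_b}|\lambda_{1,b}-\lambda_{2,b}|+\Delta_b+\kappa_b\sqrt{2\Delta_b}\Big)\\&+\frac{\kappa_b^2}{\tau_b}\sum_{i=1}^2(1-q_{i,b}).\end{aligned}$$

For $p=1$ this implies Theorem 3.4 of Köhler and Christmann (2021), term by term. To see this, group the total variation terms by the regions of the second partition. For the remaining terms, their weight $\rho_{1,b}:=\max_i\mathrm P_1^X(U_{i,b})$ satisfies $\mathrm P_1^X(C_b)\le\rho_{1,b}$ and
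$$\mathrm P_1^X(C_b)\sum_i(1-q_{i,b})\le\rho_{1,b}\sum_iq_{i,b}(1-q_{i,b})\le\rho_{1,b}\sum_i\sqrt{q_{i,b}(1-q_{i,b})} .$$
Their measure of the difference between the partitions is the last sum plus further nonnegative terms.

## 4 Discussion

The proof of Theorem 2.1 uses three properties of the risk: it is convex, it satisfies (1), and its increments depend on the measure in a Lipschitz way. The loss enters only through these properties, which is why no assumptions on the topology of $\mathcal X$ or the size of the RKHSs are needed.

For localized SVMs, we treat the passage from a region to a subregion as a change of measure. Köhler and Christmann (2021) treat it as a change of kernel. This explains why the square roots in their measure of the difference between partitions do not appear in Theorem 3.2.

Remark 2.3 shows that the exponent $1/2$ in (4) is optimal. We do not claim that the constant in front of the square root is.

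## A Auxiliary results

We use the following two textbook theorems (Reed and Simon, 1980, Theorems III.5 and II.4).

- **Hahn–Banach.** Let $V$ be a real vector space and let $\varphi:V\to\mathbb R$ be convex. A linear functional on a subspace of $V$ that is bounded above by $\varphi$ there has a linear extension to $V$ that is bounded above by $\varphi$ everywhere.
- **Riesz.** Every bounded linear functional on a Hilbert space is the inner product with an element of that space.

We also need the usual first-order condition for a minimum.

**Lemma A.1.** *The SVM $f=f_{\mathrm P,\lambda,k}$ satisfies*
$$-2\lambda\langle f,g\rangle_H\le\mathcal R_{\mathrm P}(f+g)-\mathcal R_{\mathrm P}(f)\qquad\text{for all }g\in H .$$

*Proof.* For $t\in(0,1]$, the minimality of $f$ and the convexity of the risk give
$$\lambda\|f\|_H^2-\lambda\|f+tg\|_H^2\le\mathcal R_{\mathrm P}(f+tg)-\mathcal R_{\mathrm P}(f)\le t\big(\mathcal R_{\mathrm P}(f+g)-\mathcal R_{\mathrm P}(f)\big).$$
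Divide by $t$ and let $t\downarrow0$. ∎

## B Proofs

### B.1 Proofs for Section 2

*Proof of Theorem 2.1.* Write $f_i:=f_{\mathrm P_i,\lambda_i,k_i}$, $\mathcal R_i:=\mathcal R_{\mathrm P_i}$, $\ell:=|L|_1$, $T:=\|\mathrm P_1-\mathrm P_2\|_{tv}$ and $\|\cdot\|_1:=\|\cdot\|_{L_1(\mathrm P_2^X)}$. Let $H_i$ be the RKHS of $k_i$, and put
$$D(x):=\|k_1(\cdot,x)-k_2(\cdot,x)\|_1 .$$

**(i) Carrying $f_2$ into $H_1$.** By Lemma A.1 and the Hahn–Banach theorem, the functional $g\mapsto-2\lambda_2\langle f_2,g\rangle_{H_2}$ on $H_2$ extends to a linear functional $\mu$ on $\mathcal F$ with
$$\mu(g)\le\mathcal R_2(f_2+g)-\mathcal R_2(f_2)\qquad\text{for all }g\in\mathcal F .\tag{5}$$
Applying (5) to $\pm g$ and using (1), we get $|\mu(g)|\le\ell\|g\|_1$. In particular, $|\mu(g)|\le\ell\kappa\|g\|_{H_1}$ for $g\in H_1$. The Riesz theorem thus provides $v\in H_1$ with
$$\mu(g)=-2\lambda_2\langle v,g\rangle_{H_1}\qquad\text{for all }g\in H_1 .\tag{6}$$
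By the reproducing property in $H_1$ and in $H_2$,
$$2\lambda_2\,|v(x)-f_2(x)|=\big|\mu\big(k_1(\cdot,x)-k_2(\cdot,x)\big)\big|\le\ell D(x)\qquad\text{for all }x\in\mathcal X .\tag{7}$$

**(ii) Comparing $v$ with $f_1$.** Let $u:=f_1-v\in H_1$ and $s:=\|u\|_{H_1}$. Lemma A.1 for $f_1$ with $g=-u$ gives
$$2\lambda_1\langle f_1,u\rangle_{H_1}\le\mathcal R_1(v)-\mathcal R_1(f_1).$$
Using (5) with $g=f_1-f_2$, and then (1) and (7), we obtain
$$\begin{aligned}\mu(u)=\mu(f_1-f_2)+\mu(f_2-v)&\le\mathcal R_2(f_1)-\mathcal R_2(f_2)+\ell\|f_2-v\|_1\\&\le\mathcal R_2(f_1)-\mathcal R_2(v)+\frac{\ell^2}{\lambda_2}\|D\|_1 .\end{aligned}$$
When these two inequalities are added, the four risks combine to
$$\int\big(L(x,y,v(x))-L(x,y,f_1(x))\big)\,d(\mathrm P_1-\mathrm P_2)(x,y)\le\ell\|u\|_\infty T\le\ell\kappa Ts .$$
Hence, by (6),
$$2\lambda_1s^2=\big(2\lambda_1\langle f_1,u\rangle_{H_1}+\mu(u)\big)+\frac{\lambda_1-\lambda_2}{\lambda_2}\,\mu(u)\le\ell\kappa\Big(T+\frac{|\lambda_1-\lambda_2|}{\lambda_2}\Big)s+\frac{\ell^2}{\lambda_2}\|D\|_1 .$$
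For $a,b\ge0$, the inequality $s^2\le as+b$ implies $s\le a+\sqrt b$. Since $\lambda_1,\lambda_2\ge\tau$, it follows that
$$s\le\frac{\ell}{2\tau}\Big(\kappa T+\frac\kappa\tau|\lambda_1-\lambda_2|+\sqrt{2\|D\|_1}\Big).$$
Finally, $|f_1(x)-f_2(x)|\le\kappa s+|v(x)-f_2(x)|$, so (7) yields
$$|f_1(x)-f_2(x)|\le\frac{\ell}{2\tau}\Big(\kappa^2T+\frac{\kappa^2}{\tau}|\lambda_1-\lambda_2|+D(x)+\kappa\sqrt{2\|D\|_1}\Big)\qquad\text{for all }x\in\mathcal X .\tag{8}$$
Both $D(x)$ and $\|D\|_1$ are at most $\|k_1-k_2\|_\infty$, which proves (4). ∎

*Proof of Theorem 2.2.* By symmetry, we may assume $i=2$. Jensen's inequality and Tonelli's theorem give
$$\|D\|_1\le\|D\|_{L_p(\mathrm P_2^X)}\le\|k_1-k_2\|_{L_p(\mathrm P_2^X\otimes\mathrm P_2^X)} .$$
Now take the $L_p(\mathrm P_2^X)$-norm in (8). ∎

### B.2 Proofs for Section 3

*Proof of Theorem 3.1.* Pointwise, $|F_1-F_2|\le\sum_bw_b|f_{1,b}-f_{2,b}|$. The weights sum to one, so Theorem 2.1 gives the first bound. The $L_p(\mathrm P_i^X)$-norm of the $b$-th summand is at most $\mathrm P_i^X(U_b)^{1/p}\|f_{1,b}-f_{2,b}\|_{L_p(\mathrm P_{i,U_b}^X)}$, so Theorem 2.2 gives the second. ∎

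*Proof of Theorem 3.2.* Fix $b$. On $U_{i,b}$, with parameter $\lambda_{i,b}$ and kernel $k_{i,b}$, let $g_i$ be the SVM for $\mathrm P_{1,U_{i,b}}$ and let $h_i$ be the SVM for $\mathrm P_{1,C_b}$. Here the latter measure is viewed as a measure on $U_{i,b}\times\mathcal Y$. On $C_b$ we have $F_1=g_1$, and therefore
$$|F_1-F_2|\le|g_2-F_2|+|h_1-h_2|+\sum_{i=1}^2|g_i-h_i| .\tag{9}$$
We bound the three terms in $L_p(\mathrm P_{1,C_b}^X)$ by $|L|_1$ times the three terms of $E_b$.

For the first term, apply Theorem 2.1 on $U_{2,b}$, where only the measure changes. For the third, apply it on $U_{i,b}$ and use $\|\mathrm P_{1,U_{i,b}}-\mathrm P_{1,C_b}\|_{tv}=2(1-q_{i,b})$.

For the second term, we use the restriction theorem of Aronszajn (1950, Part I, §5). It states that the RKHS of a kernel restricted to $C_b\times C_b$ consists of the restrictions of the functions in the original RKHS, and that the norm of such a restriction is the minimal norm of an extension. The risk under $\mathrm P_{1,C_b}$ depends only on values on $C_b$. Hence $h_i|_{C_b}$ is the SVM on $C_b$ for $(\mathrm P_{1,C_b},\lambda_{i,b},k_{i,b}|_{C_b\times C_b})$, and Theorem 2.2 on $C_b$ gives the required bound.

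Thus (9) yields $\|F_1-F_2\|_{L_p(\mathrm P_{1,C_b}^X)}\le|L|_1E_b$. Raise this to the power $p$, multiply by $\mathrm P_1^X(C_b)$ and sum over $b$. ∎
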